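# Causally Fair Distributionally Robust Optimization Without Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Causally fair distributionally robust optimization (DRO) uses a transport cost built from a structural causal model. Its guarantees either take this model as known or postulate that the cost can be estimated at a polynomial rate. We prove the postulate for models with additive nonparametric mechanisms and Gaussian noise. The graph is unknown, may be dense, and need not be identifiable. The features may be confounded, and no faithfulness or minimal nonlinearity is required. We first give a closed formula, which never refers to the graph, for the exogenous variables up to a linear map. We then obtain a polynomial-time estimator that attains, up to logarithms, the minimax rate for a *known* graph. Next, we prove learnability in polynomial time and sample size when every feature also passes through an unknown monotone link. Finally, we show that the postulate fails for general additive noise models, even with nearly Gaussian noise.

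## 1 Introduction

Decisions about credit, hiring or medical care should not depend on gender or race, whether directly or through features that these attributes have shaped. **Individual fairness** [2] asks a predictor $h$ to satisfy
$$|h(v)-h(v')|\le L\,d(v,v')\tag{1}$$
for a fair metric $d$. If $d$ vanishes between each person and their counterfactual twins, then (1) implies **counterfactual fairness** [3]. Ehyaei, Farnadi and Samadi [1] derive such a $d$ from a **structural causal model (SCM)**. They call it a **causally fair dissimilarity function (CFDF)** and use it as the cost in **Wasserstein DRO**.

The SCM is rarely known. The finite-sample theorem of [1] therefore assumes an estimate of $d$ with uniform error $O(N^{-\eta})$ from $N$ observations [1, Assumption 2(iii)], but does not construct one. The obvious construction is to discover the graph and then regress on parents. However, guarantees for discovery need conditions such as strong edges, curved mechanisms or equal noise variances. The graph need not be identifiable, and uniformly consistent causal inference from observations is impossible in general [4].

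We show that, in a large nonparametric class, $d$ can be learned directly and uniformly, including at and near the models whose graph cannot be learned. Earlier work is compared with ours in Section 4.1, after the statements.

### 1.1 Our Contributions

- A closed, graph-free formula for the CFDF, valid also for post-nonlinear models (Thm. 1).
- A polynomial-time estimator with uniform error $\tilde O(N^{-\beta/(2\beta+1)})$ for $\beta$-smooth mechanisms, with polynomial dependence on the number of features and no identifiability margin (Thm. 2).
- Polynomial time and sample complexity beyond additive noise, with unknown links (Thm. 3).
- The resulting fairness and DRO guarantees under an unknown SCM (Cor. 1).
- Lower bounds showing that the exponent in Thm. 2 is optimal, and that neither additivity nor Gaussianity can simply be dropped (Thm. 4).

## 2 Preliminaries & Notations

**Data Model.** An individual is $V=(A,X)$. The sensitive attribute $A$ takes values in a finite set $\mathcal A$ and has no parents. The features $X\in\mathbb R^n$ obey
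$$\varphi_k(X_k):=f_{k0}(A)+\sum_{i\in \mathrm{Pa}(k)}f_{ki}(X_i)+U_k,\qquad U\sim\mathcal N(0,\Sigma)\text{ independent of }A.\tag{2}$$
The acyclic graph, the mechanisms $f_{ki}$, the increasing bijections $\varphi_k:\mathbb R\to\mathbb R$ and the matrix $\Sigma$ are all unknown. Off-diagonal entries of $\Sigma$ represent hidden confounding among the features.

This is a **post-nonlinear model** [7]. When every link $\varphi_k$ is the identity, it is an **additive noise model (ANM)** with additive mechanisms [6]. We observe $N$ independent copies of $V$. We write $q(x|a)$ for the conditional density of $X$, and $q_j,F_j$ for the density and distribution function of $X_j$. The norm $|\cdot|$ is Euclidean.

**Counterfactuals.** Let $u(v)$ be the value of $U$ obtained by solving (2) at $v$. Two individuals are **twins** if they have the same $u$. The CFDF is
$$d(v,v')=|\Sigma^{-1/2}(u(v)-u(v'))|.\tag{3}$$
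Any norm is allowed in [1], and all norms give the same twins. We use the Mahalanobis norm because others need not be identifiable. With the $\ell_1$ norm of the standardized noise, for example, the two orientations of a correlated linear Gaussian pair give different functions.

**Distributionally Robust Optimization.** As in the finite-sample theorem of [1], decisions are made on a bounded set, here $\mathcal V_R=\mathcal A\times[-R,R]^n$ with $R\ge1$. For a law $\mathbb P$ on $\mathcal V_R\times\mathcal Y$, a loss $\ell$ with values in $[0,1]$, $p\in[1,\infty)$ and $\delta>0$, let
$$\mathcal R_\delta(\mathbb P,h)=\sup\big\{\mathbb E\,\ell(h(V'),Y):(V,Y)\sim\mathbb P,\ V'\in\mathcal V_R,\ \mathbb E\,d(V,V')^p\le\delta^p\big\}.$$

## 3 Identifying the Causally Fair Dissimilarity Function

**Example 1.** Let gender $A\in\{0,1\}$, education $X_1$ and income $X_2$ satisfy
$$X_1:=A+U_1,\qquad X_2:=A+f(X_1)+U_2,\qquad \Sigma=I,\quad f(0)=0.$$
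Changing gender from $0$ to $1$ changes income by $1+f(x_1+1)-f(x_1)$. For nonlinear $f$ this generally depends on the person, so subtracting group means does not give a fair representation. For linear $f$, a model in which income causes education has the same law. For nearly linear $f$, the direction cannot be decided from a given sample size. A uniform guarantee must cover all three cases.

Fix $\beta\ge1$ and $\kappa\ge2$, and put $r=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,\kappa)$ contain the functions $f$ on $\mathbb R$ whose derivatives of orders $1,\dots,r$ are bounded by $\kappa$ and which satisfy $|f^{(r)}(t)-f^{(r)}(t')|\le\kappa|t-t'|^{\beta-r}$.

**Assumption 1.**

(i) The functions $f_{ki}$ for $i\ge1$, and $\varphi_k'$, belong to $\mathcal H(\beta,\kappa)$.

(ii) $\Sigma\succeq\kappa^{-2}I$, and $\kappa^{-1}|x-x'|\le d((a,x),(a,x'))\le\kappa|x-x'|$ for all $a,x,x'$.

(iii) $\Pr(A=a)\ge\pi_0$ and $|\mathbb E[X_k\mid A=a]|\le\kappa$ for all $a,k$.

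For a linear model, the two-sided bound in (ii) says that the covariance of $X$ given $A$ is well conditioned. Nothing requires an edge to be strong or nonlinear. Throughout, $c,C$ denote positive constants that depend only on $(\beta,\kappa)$.

Let $x^{j\to t}$ be $x$ with its $j$th coordinate replaced by $t$. Define the observable log-odds
$$D_j^t(v)=\log q(x^{j\to0}|a)-\log q(x^{j\to t}|a).$$

**Theorem 1 (Graph-Free Abduction).** *Suppose Assumption 1 holds.*

*(i) Define*
$$Z_j(v)=D_j^1(v)-\mathbb E[D_j^1\mid X_j=x_j]-\big(\varphi_j(1)-\varphi_j(0)\big)\frac{(q_j/\varphi_j')'}{q_j}(x_j).\tag{4}$$
*Then $Z(v)$ is a fixed invertible linear image of $u(v)$. Hence*
$$d(v,v')=|\mathrm{Cov}(Z)^{-1/2}(Z(v)-Z(v'))|.$$

*(ii) Formula (4) needs $\varphi_j$ only up to an affine map, and the law of $V$ determines it to this extent. Put*
$$\Theta_j(t,s)=\mathbb E[D_j^t\mid X_j=s]-\mathbb E[D_j^t\mid X_j=0]+\mathbb E\,\mathrm{Cov}(D_j^t,D_j^s\mid X_j).$$
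*If $\Theta_j(1,s)\neq0$ for some $s$, then $\varphi_j$ is an affine function of $\Theta_j(\cdot,s)$. Otherwise it is an affine function of $\Phi^{-1}\circ F_j$, where $\Phi$ is the standard normal distribution function.*

**Remark 1.** For an ANM, (4) reads
$$Z_j=D_j^1-\mathbb E[D_j^1\mid X_j]-q_j'(X_j)/q_j(X_j).$$
In Example 1 it gives $Z_1=u_1-f(1)u_2$ and $Z_2=u_2$ for every $f$. There is no recursion over the nodes, so estimation errors do not compound with the depth of the graph.

## 4 Causally Fair DRO with an Unknown Causal Model

**Definition 1.** A map $\hat g:\mathcal V_R\to\mathbb R^n$ is **$\zeta$-accurate** if there are an orthogonal matrix $O$ and a vector $z_0$ such that
$$\sup_{v\in\mathcal V_R}|\hat g(v)-O\Sigma^{-1/2}u(v)-z_0|\le\zeta.$$
In that case $\hat d(v,v')=|\hat g(v)-\hat g(v')|$ satisfies $|\hat d-d|\le2\zeta$ on $\mathcal V_R\times\mathcal V_R$.

Our estimators use only the sample and $(\beta,\kappa,\pi_0,R)$. Running times count real arithmetic operations.

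**Theorem 2 (Minimax Rate Without the Graph).** *For ANMs satisfying Assumption 1 and $N\ge3$, there is a polynomial-time estimator $\hat g$ that, with probability at least $1-1/N$, is $\zeta$-accurate with*
$$\zeta=\Big(\frac{e^{R^2}\,n\log N}{\pi_0}\Big)^{C}N^{-\beta/(2\beta+1)}.$$

The estimator solves one convex likelihood problem per feature, runs $n^2$ univariate regressions, estimates $n$ univariate densities, and whitens the result.

**Theorem 3 (Beyond Additive Noise).** *Suppose Assumption 1 holds with $\beta\ge2$ and unknown links. For every $\zeta\in(0,1)$, a $\zeta$-accurate map can be computed with probability at least $1-\zeta$, with sample size and time at most $(e^{R^2}n/(\pi_0\zeta))^C$.*

**Remark 2.** The radius $R=C\sqrt{\log(2n/\alpha)}$ covers all but a fraction $\alpha$ of the population, by Lemma 2(a) below. The factor $e^{R^2}$ is then polynomial in $n/\alpha$.

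These theorems establish Assumption 2(iii) of [1] on $\mathcal V_R$. For ANMs it holds with every $\eta<\beta/(2\beta+1)$. Let $\hat{\mathcal R}_\delta$ be the robust risk computed with $\hat d$.

**Corollary 1 (Fairness and DRO Guarantee).** *Let $\hat g$ be $\zeta$-accurate.*

*(i) For every $L$-Lipschitz $F:\mathbb R^n\to\mathbb R$, the predictor $F\circ\hat g$ satisfies (1) on $\mathcal V_R$ up to an additive $2L\zeta$. In particular, its outputs on twins differ by at most $2L\zeta$. Conversely, every predictor satisfying (1) is uniformly within $L\zeta$ of such an $F\circ\hat g$.*

*(ii) Let $\mathbb P$ be any law on $\mathcal V_R\times\mathcal Y$, with empirical law $\mathbb P_N$. If $\hat h$ minimizes $\hat{\mathcal R}_\delta(\mathbb P_N,\cdot)$ over a class $\mathcal F$, then*
$$\mathcal R_\delta(\mathbb P,\hat h)-\inf_{h\in\mathcal F}\mathcal R_\delta(\mathbb P,h)\le2\sup_{h\in\mathcal F}|\mathcal R_\delta(\mathbb P_N,h)-\mathcal R_\delta(\mathbb P,h)|+\frac{4p\zeta}{\delta}.$$

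The first term on the right is the usual sampling error when the SCM is known. The second is the whole cost of not knowing it.

The last theorem marks the limits of these results. For an ANM outside (2), $d$ is still defined by (3), with $\Sigma=\mathrm{Cov}(U)$.

**Theorem 4 (Lower Bounds).** *Let $n=2$.*

*(i) Even if the graph and $\Sigma$ are known, every estimator $\hat d$ has uniform error at least $cN^{-\beta/(2\beta+1)}$ on $\mathcal V_1$, with probability at least $1/4$, in some ANM satisfying Assumption 1.*

*(ii) Allow either a product of $A$ with a feature, keeping the noise Gaussian, or non-Gaussian noise, keeping the mechanisms additive. In each case there are two ANMs with the same law, and two individuals who are twins in one and at distance greater than $1$ in the other.*

*(iii) Fix $\gamma\in(0,1)$. Consider ANMs with mechanisms in $\mathcal H(\beta,\kappa)$ and independent noises with densities $e^{-P}$ satisfying $\frac14\le P''\le4$ and $\sup P''\le(1+\gamma)\inf P''$. For $N\ge3$, every estimator has uniform error at least $c_\gamma/\sqrt{\log N}$ on $\mathcal V_1$, with probability at least $1/4$, in one of these models.*

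At $\gamma=0$ the noise in (iii) is Gaussian. Thus an arbitrarily small relaxation of Gaussianity makes Assumption 2(iii) of [1] unattainable for every $\eta>0$.

### 4.1 Related Works

**Identifiability.** The closest result is due to Rothenhäusler, Ernest and Bühlmann [5, Thm. 2.3]. They prove that Gaussian ANMs with additive mechanisms and the same law have standardized residuals related by a constant rotation. Correlated noise reduces to their setting by a Cholesky factorization, so uniqueness in the ANM case of Theorem 1 is essentially theirs. Their estimation procedure starts from a graph that generates the law. Our additions are the graph-free formula, the unknown links, and the uniform statistical and computational guarantees. Zhang and Hyvärinen [7] study when the direction of a post-nonlinear pair is identifiable.

**Finite-Sample Causal Discovery.** The analysis of [6] needs a likelihood gap between correct and incorrect orders. The polynomial-time method of [8] needs conditions on residual variances. The analysis [10] of score-based discovery [9] needs a lower bound on curvature. Correlated Gaussian errors are treated in [11] under a sublinear growth condition, and post-nonlinear ordering in [12]. These works estimate the order or graph, so they must exclude models in which it is unidentifiable. We know of no earlier rate for the exogenous variables that is uniform over (2).

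**Fairness with an Unknown SCM.** Zuo et al. [13] select non-descendants of $A$ from a partially known graph, which leaves nothing when $A$ affects every feature. Chen et al. [14] preprocess the features under conditions that make coordinatewise corrections valid. Ma et al. [15] learn fair representations with generated counterfactuals. Mukherjee et al. [16] learn a metric from comparable examples. We need only observations of $V$.

**Techniques.** We use Tweedie's formula [17], pseudo-likelihood [18], sparse tensor approximation [19], regression of debiased pseudo-outcomes [20], and Stein's method [21]. Theorem 4(iii) starts from beta–gamma independence [22]. Reversible ANMs of that type appear in [7]; we modify their tails to obtain a rate.

## 5 Discussion and Limitations

In model (2), the quantities needed for causal fairness can be learned even where the graph cannot. Several limitations remain.

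The sensitive attribute must be an unconfounded root. The exponent $C$ depends on $(\beta,\kappa)$ and has not been optimized, and we report no experiments. With unknown links we obtain a polynomial rate but not the optimal exponent. Finally, Theorem 4(iii) concerns the full metric. We leave open whether twins alone can be learned at a polynomial rate under regular non-Gaussian noise.

## A Supplementary Theoretical Details

**Notations.** In the proofs we number the features in a causal order. The estimators never use this order. We write $v_0=a$ and $v_i=x_i$. The symbol $\operatorname{osc}$ means supremum minus infimum, over $[-R,R]$ or over $\mathcal A$.

**Triangular Form.** Let $\Sigma=\Lambda\Lambda^\top$ be the Cholesky factorization, and put $g=\Lambda^{-1}u$. Then $g$ is an orthogonal matrix times $\Sigma^{-1/2}u$. The vector $\xi=g(V)$ is standard Gaussian and independent of $A$. Moreover,
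$$g(v)=g_0(a)+\sum_{i=1}^ng_i(x_i),\qquad g_i(0)=0,\qquad g_i(t)=(0,\dots,0,\theta_i(t),*,\dots,*),\tag{5}$$
where $\theta_i=(\varphi_i-\varphi_i(0))/\Lambda_{ii}$ is the $i$th coordinate.

The Jacobian $J(x)$ has columns $g_i'(x_i)$. By Assumption 1(ii), its singular values lie in $[1/\kappa,\kappa]$ almost everywhere. Since it is triangular, $\theta_i'\in[1/\kappa,\kappa]$. As $\|\Lambda^{-1}\|\le\kappa$, the coordinates of $g_i$ lie in $\mathcal H(\beta,C\sqrt n)$, and $\theta_i',\log\theta_i'\in\mathcal H(\beta,C)$. A change of variables gives
$$-\log q(x|a)=\tfrac12|g(v)|^2-\sum_i\log\theta_i'(x_i)+\text{const}.\tag{6}$$

**Lemma 1.** *We have $q_j=\theta_j'\cdot(\bar q_j\circ\theta_j)$, where $\bar q_j$ is a mixture of unit-variance Gaussian densities. Also $ce^{-Cs^2}\le q_j(s)\le\kappa$, and the same bounds hold given $A=a$. Finally, $\mathbb E[\xi_k\mid X_j]=0$ for $k>j$, and*
$$\rho_j(s):=\mathbb E[\xi_j\mid X_j=s]=-\frac{\bar q_j'}{\bar q_j}(\theta_j(s))=-\frac{(q_j/\theta_j')'}{q_j}(s).$$

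**Proof.** By (5), $\theta_j(X_j)=\nu_j+\xi_j$, where $\nu_j$ is a function of $(A,\xi_1,\dots,\xi_{j-1})$. So $X_j$ is independent of $\xi_k$ for $k>j$, and $\theta_j(X_j)$ has density $\bar q_j(z)=\mathbb E\,\Phi'(z-\nu_j)$. Differentiating gives the formula for $\rho_j$.

Given $A$, the vector $X$ is a $\kappa$-Lipschitz function of $\xi$. The Gaussian Poincaré inequality gives $\mathbb E[X_j^2\mid A]\le2\kappa^2$, hence $\mathbb E[\nu_j^2\mid A]\le2\kappa^4$. Jensen's inequality now gives the lower bound on $q_j$. The upper bound is immediate. ∎

In particular, each derivative of $\bar q_j$ is bounded by a constant depending only on its order.

**Lemma 2.** *The following hold conditionally on $A=a$.*

*(a) $\Pr(|X_i|>\kappa+t)\le2e^{-t^2/(2\kappa^2)}$ for $t\ge0$.*

*(b) On $[-T,T]^n$ with $T\ge1$, we have $|g|\le C\sqrt nT$, and $\log q(\cdot|a)$ is $C\sqrt nT$-Lipschitz in each coordinate.*

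*(c) If $y\in\mathbb R^n$ has at most two nonzero coordinates, then $\mathbb E[q(X+y|a)^2/q(X|a)^2]\le Ce^{C|y|^2}$.*

*(d) For $i\neq j$, every axis-parallel square $Q\subset[-T,T]^2$ of side $\tau\le1$ satisfies $\Pr((X_i,X_j)\in Q)\ge c\tau^4e^{-CT^2}$.*

**Proof.** Part (a) is Gaussian concentration. For (b), $\mathbb E\,g(a,X)=0$ gives $|g(a,x)|\le\kappa\,\mathbb E|x-X|$. Now apply (6).

For (c), let $S$ be the support of $y$, and put $z=g(a,X+y)-g(a,X)$. Then $|z|\le\kappa|y|$, and by (6) the density ratio is at most $\kappa^4e^{-\langle\xi,z\rangle}$. For $k\notin S$, the coordinate $z_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. Successive conditioning gives
$$\mathbb E\exp\Big(-\sum_{k\notin S}(4\xi_kz_k+8z_k^2)\Big)=1.$$
Hence $\mathbb E\exp(-4\sum_{k\notin S}\xi_kz_k)\le e^{8\kappa^2|y|^2}$. Also $\mathbb E\exp(4\kappa|y||\xi_S|)\le Ce^{C|y|^2}$. Cauchy–Schwarz proves (c).

For (d), part (a) and the pigeonhole principle give a translate $Q+y\subset[-C,C]^2$ of probability at least $c\tau^2$. By (c) and Cauchy–Schwarz, $\Pr(Q+y)^2\le Ce^{C|y|^2}\Pr(Q)$. ∎

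**Lemma 3.** *Let $\lambda(\phi)$ be the mean of $\phi'$ under a probability density on $[0,1]$. Let $B$ have columns $B_j=\lambda(g_j)$, and put $H_{ji}=\langle B_j,g_i\rangle$.*

*(a) The singular values of $B$ lie in $[1/\kappa,\kappa]$.*

*(b) Suppose $\lambda$ extends linearly to bounded measurable functions, with $|\lambda(\phi)|\le\lambda_0\operatorname{osc}\phi$ and $\lambda_0\ge1$. Suppose $\operatorname{osc}(\hat H_{ji}-H_{ji})\le\zeta\le c/(n\lambda_0)$ for all $j\ge1$ and $i\ge0$. Set*
$$\hat Z_j(v)=\sum_{i=0}^n\hat H_{ji}(v_i),\qquad \hat M_{ji}=\tfrac12\lambda(\hat H_{ji}+\hat H_{ij})\quad(i,j\ge1),\qquad\hat g=\hat M^{-1/2}\hat Z.$$
*Then $\hat g$ is $Cn^2R\lambda_0\zeta$-accurate.*

**Proof.** (a) Draw $x_1,\dots,x_n$ independently from the density defining $\lambda$. Then $B=\mathbb EJ$, so $\|B\|\le\kappa$. The columns of $J$ are independent, and minors are multilinear in the columns. Therefore $\det B=\mathbb E\det J>0$ and $\operatorname{adj}B=\mathbb E\operatorname{adj}J$. Thus
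$$B^{-1}=\mathbb E[(\det J)J^{-1}]/\mathbb E\det J,$$
which has norm at most $\kappa$.

(b) Let $M=B^\top B$, so that $M_{ji}=\lambda(H_{ji})$. Then $\|\hat M-M\|\le n\lambda_0\zeta$, and (a) gives $\|\hat M^{-1/2}-M^{-1/2}\|\le Cn\lambda_0\zeta$. Up to a constant vector, $\hat Z$ is within $2n^{3/2}\zeta$ of $B^\top g$. Finally, $M^{-1/2}B^\top$ is orthogonal, and $|g|\le C\sqrt nR$ on $\mathcal V_R$. ∎

## B Proof Section

### B.1 Proof of Theorem 1

Fix $j$ and drop this index from $D,\Theta,\theta,\rho$. By (6),
$$D^t(v)=\langle g_j(t),g(v)-g_j(x_j)\rangle+c(t)$$
for a deterministic function $c(t)$. By (5) and Lemma 1, $\mathbb E[\langle g_j(t),\xi\rangle\mid X_j]=\theta(t)\rho(X_j)$. Therefore
$$\mathbb E[D^t\mid X_j=s]=\theta(t)\rho(s)-\langle g_j(t),g_j(s)\rangle+c(t),\tag{7}$$
$$D^t(v)-\mathbb E[D^t\mid X_j=x_j]=\langle g_j(t),g(v)\rangle-\theta(t)\rho(x_j).\tag{8}$$
The last term of (4), including its sign, is $\theta(1)\rho(x_j)$. So $Z_j=\langle g_j(1),g\rangle$. Part (i) follows from Lemma 3(a) with $\lambda(\phi)=\phi(1)-\phi(0)$.

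For (ii), put $\mathcal I=\mathbb E\rho(X_j)^2\le1$. Since $\mathbb E\rho(X_j)=0$, $\mathbb E[\rho(X_j)\theta(X_j)]=1$ and $\mathrm{Var}\,\theta(X_j)\le\kappa^4$, we have $\mathcal I\ge\kappa^{-4}$. At $v=V$, the right side of (8) is $\langle g_j(t),\xi\rangle$ minus its conditional mean. Hence
$$\mathbb E\,\mathrm{Cov}(D^t,D^s\mid X_j)=\langle g_j(t),g_j(s)\rangle-\mathcal I\theta(t)\theta(s).$$
Combined with (7), this shows that $\Theta$ has rank at most one:
$$\Theta(t,s)=\theta(t)\chi(s),\qquad\chi(s)=\rho(s)-\rho(0)-\mathcal I\theta(s).\tag{9}$$
This proves the first alternative.

Now let $G=\sqrt{\mathcal I}\,(\theta(X_j)-\mathbb E\theta(X_j))$. Then $\rho(X_j)=\sqrt{\mathcal I}\,G+\chi(X_j)-\mathbb E\chi(X_j)$. For bounded Lipschitz $\phi$, Gaussian integration by parts in $\xi_j$ gives $\mathbb E[\rho(X_j)\phi(G)]=\sqrt{\mathcal I}\,\mathbb E\phi'(G)$. Thus
$$|\mathbb E[\phi'(G)-G\phi(G)]|\le2\kappa^2\|\phi\|_\infty\,\mathbb E|\chi(X_j)|.$$
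For every $y$, the equation $\phi'(z)-z\phi(z)=1\{z\le y\}-\Phi(y)$ has a Lipschitz solution bounded by $1$ [21, Ch. 2]. Consequently,
$$\sup_t\Big|F_j(t)-\Phi\Big(\sqrt{\mathcal I}\,(\theta(t)-\mathbb E\theta(X_j))\Big)\Big|\le2\kappa^2\,\mathbb E|\chi(X_j)|.\tag{10}$$
If $\Theta(1,\cdot)=0$, then $\chi=0$, and (10) gives the second alternative. ∎

### B.2 Estimation on a Slab

Fix $j$, and put
$$T=\log N,\qquad b=N^{-1/(2\beta+1)},\qquad\epsilon=b^\beta=(Nb)^{-1/2}.$$
Let $I\subset[-R,R]$ be an interval with midpoint $t_0$ and length $\tau\le(nT)^{-2}$. Write $\operatorname{av}$ for the average over $I$, and $\|\phi\|^2=\operatorname{av}(\phi^2)$. Define the least-squares slope
$$\lambda(\phi)=\operatorname{av}(\sigma\phi),\qquad\sigma(t)=12(t-t_0)/\tau^2.$$
Integration by parts shows that $\lambda(\phi)$ is the mean of $\phi'$ under a probability density on $I$. Also $|\sigma|\le6/\tau$ on $I$. Put $H_i=\langle\lambda(g_j),g_i\rangle$.

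Let $\Gamma=e^{R^2}nT/(\pi_0\tau)$, and write $x\lesssim y$ for $x\le\Gamma^Cy$. We assume $N\ge\Gamma^{C_0}$, where $C_0(\beta,\kappa)$ is chosen last and is large. Then $\Pr(\|X\|_\infty>T)\le N^{-4}$. By Lemma 2(b), moving one coordinate by at most $\tau$ within $[-T,T]^n$ changes $q$ by at most a factor $2$.

Split $[-R,R]$ into equal **bins** of length between $b/2$ and $b$.

**Lemma 4.** *Consider $\lfloor N/2\rfloor$ independent copies of $(S,Y,1_{\mathcal E})$, with $|Y|\lesssim1$ on the event $\mathcal E$. Suppose that the law of $S$ restricted to $\mathcal E$ has density between $\Gamma^{-C}$ and $\kappa$ on $[-R,R]$. Let $\phi$ have $\beta$-Hölder norm $\lesssim1$ there, and suppose that for every bin $K$,*
$$\mathbb E\big[\,|\mathbb E[Y\mid S,\mathcal E]-\phi(S)|\,;\ \mathcal E,\ S\in K\big]\lesssim\epsilon b.\tag{11}$$
*On each bin, fit a polynomial of degree $r$ by least squares to the observations in $\mathcal E$. With probability at least $1-N^{-4}$, the fit has uniform error $\lesssim\epsilon$.*

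**Proof.** Let $z(s)$ list the monomials of degree at most $r$ in the coordinate that rescales $K$ to $[0,1]$. Let $\phi_K$ be a Taylor polynomial with $|\phi-\phi_K|\lesssim\epsilon$ on $K$. The fitted coefficients differ from those of $\phi_K$ by $\hat G^{-1}\hat y$. Here $\hat G$ and $\hat y$ are the sample means of
$$b^{-1}zz^\top1_{\mathcal E,S\in K}\qquad\text{and}\qquad b^{-1}z\,(Y-\phi_K(S))1_{\mathcal E,S\in K}.$$
We have $\|(\mathbb E\hat G)^{-1}\|\lesssim1$, and (11) gives $|\mathbb E\hat y|\lesssim\epsilon$. Each summand has size and variance $\lesssim1/b$. By Bernstein's inequality and a union bound, the deviations in all bins are $\lesssim(Nb)^{-1/2}=\epsilon$. ∎

**Proposition 1.** *In polynomial time one can compute functions $\hat H_i$, for $i\ne j$, and $\hat H_j^-$ such that, with probability at least $1-N^{-2}$,*
$$\operatorname{osc}(\hat H_i-H_i)\lesssim\epsilon\quad(0\le i\le n,\ i\neq j),\qquad\operatorname{osc}\big(\hat H_j^-+\lambda(\theta_j)\rho_j-H_j\big)\lesssim\epsilon.$$

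**Proof.** Let $W=(A,X_{-j})$ and $\mathcal E=\{X_j\in I,\ \|X\|_\infty\le T\}$. Let $\mu$ be the law of $W$ restricted to $\mathcal E$, without normalization.

*Step 1: a convex pilot.* For a function $\Psi(t,w)$, put
$$\omega_\Psi(t|w)=e^{-\Psi(t,w)}/\operatorname{av}e^{-\Psi(\cdot,w)}.$$
By (6), the density of $X_j$ given $W$ and $\mathcal E$, relative to the uniform law on $I$, is $\omega_{\Psi^*}$. Here $\Psi^*=\sum_{i\neq j}\Psi_i^*(t,w_i)$, and the components are
$$-\log q(te_j|a)\quad(i=0),\qquad\langle g_j(t),g_i(x_i)\rangle\quad(i\ge1),$$
each centered by subtracting its average in $t$. They satisfy $|\Psi_i^*|\le C\sqrt nT\tau\le1/(2n)$ on $\mathcal E$. Applying $\lambda$ in $t$ gives $\lambda(\Psi_i^*)=H_i$, up to an additive constant when $i=0$.

Choose $m$ with $1/b\le2^m<2/b$. Let $S_l(K)$ be the space of piecewise polynomials of degree at most $r$ on $2^l$ equal parts of an interval $K$. Define
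$$\mathcal S_0=S_m(I)\otimes\mathbb R^{\mathcal A},\qquad\mathcal S_i=\sum_{l=0}^mS_l(I)\otimes S_{m-l}([-T,T])\quad(i\ge1).$$
Their total dimension is $\lesssim1/b$.

Suppose $\phi,\psi$ have $\beta$-Hölder norm $\lesssim1$. Their piecewise Taylor approximations $\phi_l,\psi_l$ have errors $\lesssim2^{-l\beta}$. With $\phi_{-1}=0$, the sum $\sum_{l=0}^m(\phi_l-\phi_{l-1})\otimes\psi_{m-l}$ approximates $\phi\otimes\psi$ uniformly with error $\lesssim\epsilon$. Hence each $\Psi_i^*$ has a centered approximation $\Psi_i^\circ\in\mathcal S_i$ with uniform error $\lesssim\epsilon$.

Let $\mathcal K$ consist of the sums $\Psi=\sum_{i\neq j}\Psi_i$ of centered functions $\Psi_i\in\mathcal S_i$ satisfying $|\Psi_i|\le1/n$ on a grid. The grid has $r+1$ equally spaced interior points per real coordinate in each finest cell. These are polynomially many linear constraints. They imply $\|\Psi_i\|_\infty\le C/n$, and $\Psi^\circ\in\mathcal K$.

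Let $\tilde\Psi$ minimize, to within $1/N$, the mean of $-1_{\mathcal E}\log\omega_\Psi(X_j|W)$ on the first half of the sample, over $\mathcal K$. This is a convex program of polynomial size involving only one-dimensional integrals.

For $\Psi\in\mathcal K$, put $\Delta=\Psi-\Psi^*$. Since $\Psi$ and $\Psi^*$ are bounded by $C$,
$$\log(\omega_{\Psi^*}/\omega_\Psi)=\Delta+c(w),\qquad|c(w)|\le C\|\Delta(\cdot,w)\|.\tag{12}$$
The Kullback–Leibler divergence of these two densities is comparable to the variance of $\Delta$ under $\omega_{\Psi^*}$, and hence to $\|\Delta(\cdot,w)\|^2$. So $\ell_\Psi=1_{\mathcal E}\log(\omega_{\Psi^*}/\omega_\Psi)$ satisfies
$$|\ell_\Psi|\le C,\qquad c\!\int\!\|\Delta\|^2d\mu\le\mathbb E\ell_\Psi\le C\!\int\!\|\Delta\|^2d\mu,\qquad\mathbb E\ell_\Psi^2\le C\,\mathbb E\ell_\Psi.$$
The map $\Psi\mapsto\ell_\Psi$ is $2$-Lipschitz in the uniform norm, and $\mathcal K$ has a $1/N$-net of log-cardinality $\lesssim1/b$. By Bernstein's inequality, with probability at least $1-N^{-4}$, the sample mean of every $\ell_\Psi$ is within $\frac12\mathbb E\ell_\Psi+\Gamma^C\epsilon^2$ of its expectation. Comparing $\tilde\Psi$ with $\Psi^\circ$ gives
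$$\int\|\Delta\|^2d\mu\lesssim\epsilon^2,\qquad\text{where from now on }\Delta=\tilde\Psi-\Psi^*.\tag{13}$$
We condition on a first half-sample satisfying (13). Put $\Delta_i=\tilde\Psi_i-\Psi_i^*$ and $\Delta_{-i}=\Delta-\Delta_i$, viewed as $L^2(I)$-valued functions.

*Step 2: separating the components.* Let $R_1=C_1(R+\sqrt{\log(n/\tau)})$. By Lemmas 1 and 2(a), a large $C_1$ ensures
$$\Pr(A=a,\ X_j\in I,\ \|X\|_\infty\le R_1)\gtrsim1\quad\text{for all }a.\tag{14}$$
We have $e^{R_1^2}\lesssim1$ and $R_1\le T$.

Fix $i\notin\{0,j\}$ and write $w=(s,y)$ with $s=x_i$. The density of $\mu$ changes by at most a factor $2$ when $s$ moves by at most $\tau$. With Lemma 2(d), this shows that its $s$-marginal is $\gtrsim1$ on $[-R_1,R_1]$. That marginal is also at most $\kappa$.

Let $K\subset[-R_1,R_1]$ be an interval of length $\tau$, let $s_0\in K$, and let $c_K\in L^2(I)$ be the average of $\Delta_i$ over $K$. On $\{s\in K\}$, the measure $\mu$ dominates $\Gamma^{-C}ds\otimes\mu(dy|s_0)$. So (13) gives
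$$\int_K\|\Delta_i-c_K\|^2ds+\tau\int\|\Delta_{-i}+c_K\|^2\mu(dy|s_0)\lesssim\epsilon^2.$$
If two such intervals overlap in length at least $\tau/2$, then $\|c_K-c_{K'}\|\lesssim\epsilon$. A chain of $\lesssim1$ of them covers $[-R_1,R_1]$. Hence there is a single $c_i\in L^2(I)$, with $\|c_i\|\le C$, such that
$$\int_{-R_1}^{R_1}\|\Delta_i-c_i\|^2ds\lesssim\epsilon^2,\qquad\sup_{|s|\le R_1}\mathbb E\big[\|\Delta_{-i}+c_i\|^2\mid X_i=s,\mathcal E\big]\lesssim\epsilon^2.\tag{15}$$

*Step 3: the sensitive attribute.* With sums over $i\notin\{0,j\}$,
$$\Delta_0(a)+\sum_ic_i=\Delta-\sum_i(\Delta_i-c_i).$$
Integrate the squared norm over the event in (14). By (13) and (15), $\|\Delta_0(a)+\sum_ic_i\|\lesssim\epsilon$ for every $a$. So $\hat H_0=\lambda(\tilde\Psi_0)$ has the required accuracy.

*Step 4: the other features.* For $i\notin\{0,j\}$, define on $\mathcal E$
$$Y_i=\lambda(\tilde\Psi_i(\cdot,X_i))-\frac{\sigma(X_j)}{\omega_{\tilde\Psi}(X_j|W)}.$$
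By (12), the conditional mean of the fraction is $\lambda(e^{\Delta+c(W)})$. Expanding the exponential and using $\lambda(1)=0$ gives
$$\mathbb E[Y_i\mid W,\mathcal E]=H_i(X_i)+\lambda(c_i)-\lambda(\Delta_{-i}+c_i)+O(\|\Delta\|^2/\tau).$$
Take $S=X_i$ and $\phi=H_i+\lambda(c_i)$. By (15), the third term contributes $\lesssim\epsilon b$ to (11). By (13), the remainder contributes $\lesssim\epsilon^2\le\epsilon b$, since $\beta\ge1$. Lemma 4, applied to the second half of the sample, produces $\hat H_i$.

*Step 5: the feature $j$.* Apply Lemma 4 with the whole sample space as the event, $S=X_j$, and
$$Y_j=-\lambda(\tilde\Psi(\cdot,W))\,1\{\|X\|_\infty\le T\}.$$
The target is $\phi(s)=-\mathbb E[\lambda(\Psi^*)\mid X_j=s]$. By (7), it equals $H_j(s)-\lambda(\theta_j)\rho_j(s)$ plus a constant. By Lemma 1, its Hölder norm on $[-R,R]$ is $\lesssim1$.

It remains to check (11). Since $\mathbb E\lambda(\Psi^*)^2\lesssim1$, the truncation contributes $\lesssim N^{-2}\le\epsilon b$. Let $q(w,s)$ be the joint density of $(W,X_j)$. For $|s|\le R$, put $y=(s-t_0)e_j$. The factor-$2$ comparison gives
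$$\int_{\|x_{-j}\|_\infty\le T}|\lambda(\Delta)|\,q(w,s)\,dw\le\frac2\tau\,\mathbb E\Big[|\lambda(\Delta)|\,1_{\mathcal E}\,\frac{q(X+y|A)}{q(X|A)}\Big]\lesssim\epsilon.$$
The last step uses Cauchy–Schwarz, (13) and Lemma 2(c). Integrating over a bin proves (11), and Lemma 4 produces $\hat H_j^-$.

The total failure probability is at most $(n+1)N^{-4}\le N^{-2}$. ∎

### B.3 Proof of Theorem 2

Take $I=[0,\tau]$ with $\tau=(nT)^{-2}$. If $N<\Gamma^{C_0}$, output $\hat g=0$. For large $C$, the claimed bound then follows from Lemma 2(b).

Otherwise, apply Proposition 1 for every $j$, and write $\hat H_{ji}$ for its outputs with $i\ne j$. In an ANM each $\theta_j$ is linear. Hence $\lambda(\theta_j)\rho_j=-q_j'/q_j$, and $q_j$ has bounded derivatives of every order.

Let $\hat q_j$ be a kernel density estimate with bandwidth $b^{1/4}$. Use a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil4\beta\rceil$ vanish. Both $\hat q_j$ and $\hat q_j'$ have bias $O(\epsilon)$, and their summands are $O(b^{-1/2})$. Hoeffding's inequality on a grid of mesh $1/N$ gives uniform errors $\lesssim\epsilon$ on $[-R,R]$, with probability at least $1-N^{-2}$.

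Since $q_j\gtrsim1$ there, the function $\hat H_{jj}=\hat H_j^--\hat q_j'/\hat q_j$ satisfies $\operatorname{osc}(\hat H_{jj}-H_{jj})\lesssim\epsilon$. Lemma 3 with $\lambda_0=6/\tau$ gives the claimed accuracy. The failure probability is at most $2nN^{-2}\le1/N$. ∎

### B.4 Proof of Theorem 3

We may take $\beta=2$. Put $\Pi=e^{R^2}n/(\pi_0\zeta)$. Call a function **learnable** if, for all $R$ and $\zeta$, it can be estimated within $\zeta$, uniformly over real arguments in $[-R,R]$, with probability $1-\zeta$ and at cost $\Pi^C$ in samples and time.

Asking for error and failure probability $\Pi^{-C}$ on radius $C\sqrt{\log\Pi}$ keeps the cost polynomial. We nest such requests a bounded number of times, each with fresh data. Fix $j$ and drop this index as in B.1.

*Step 1: cross terms.* Fix $a_0\in\mathcal A$. Define
$$K_0(t,a)=\langle g_j(t),g_0(a)-g_0(a_0)\rangle,\qquad K_i(t,s)=\langle g_j(t),g_i(s)\rangle\quad(i\notin\{0,j\}).$$
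These functions are learnable. Apply Proposition 1, with radius $R+1$, to the intervals $I_l=[l\tau,(l+1)\tau]$ that meet $[-R,R]$. Remove the additive constants by subtracting the values at $s=0$ or $a=a_0$. Since $g_j'$ is $Cn$-Lipschitz,
$$|\tau\lambda_{I_l}(g_j)-g_j((l+1)\tau)+g_j(l\tau)|\le Cn\tau^2.$$
Summing over the intervals between $0$ and $t$ estimates $K_i$ with error at most $C(nR)^2\tau+\Gamma^C\epsilon$. Take $\tau=N^{-c}$ with $c$ small, and then $N=\Pi^C$ with $C$ large. The hypotheses of Proposition 1 hold, and both the error and the total failure probability are at most $\zeta$.

*Step 2: the kernel $\Theta$.* The sum $\sum_{i\ne j}K_i(t,v_i)$ differs from $D^t(v)$ by a function of $t$. This does not affect $\Theta$, so we now call this sum $D^t$. For $|t|\le R$, its fourth moment is at most $\Pi^C$. By Jensen's inequality, the same holds for $\bar D(t,X_j)$, where $\bar D(t,s)=\mathbb E[D^t\mid X_j=s]$.

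By (7), (9) and Lemma 1, $\bar D$ and $\Theta$ are $\Pi^C$-Lipschitz on $[-R,R]^2$. So it suffices to estimate them on a grid of polynomial size.

To estimate $\bar D(t,s)$, average the estimate of $D^t1\{\|X\|_\infty\le R'\}$ over the observations with $X_j$ in an interval of length $\Pi^{-C}$ at $s$. This interval has inverse polynomial probability by Lemma 1. With $R'=C'\sqrt{\log\Pi}$ and $C'$ large, Lemma 2(a) and Cauchy–Schwarz make the truncation bias smaller than any prescribed power of $1/\Pi$. Hoeffding's inequality shows that $\bar D$ is learnable.

The same truncation and a sample mean estimate
$$\mathbb E\,\mathrm{Cov}(D^t,D^s\mid X_j)=\mathbb E[D^tD^s-\bar D(t,X_j)\bar D(s,X_j)].$$
Hence $\Theta$ is learnable.

*Step 3: the link.* We show that $\vartheta=\theta/\theta(1)$ is learnable. Let $\zeta_1=\Pi^{-C}$ with $C$ large. Choose $R'=C'\sqrt{\log\Pi}\ge R$ such that $\Pr(|X_j|>R')\le\zeta_1^2$. Compute a piecewise constant $\hat\Theta$ within $\zeta_1^2$ of $\Theta$ on $[-R',R']^2$.

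If $|\hat\Theta(1,s)|\ge\zeta_1$ for some $s$, then by (9) the ratio $\hat\Theta(t,s)/\hat\Theta(1,s)$ is within $CR\zeta_1$ of $\vartheta(t)$ for $|t|\le R$.

Otherwise $|\chi|\le2\kappa\zeta_1$ on $[-R',R']$. Since $\mathbb E\chi(X_j)^2\le C$, it follows that $\mathbb E|\chi(X_j)|\le C\zeta_1$. Let $\hat F_j$ be an empirical distribution function with uniform error at most $\zeta_1$. By (10), on $[-R,R]$ the function $\Phi^{-1}\circ\hat F_j$ is within $e^{CR^2}\zeta_1$ of $\sqrt{\mathcal I}(\theta-\mathbb E\theta(X_j))$. Rescale it affinely to take the values $0$ and $1$ at $0$ and $1$. Since $\sqrt{\mathcal I}\,\theta(1)\ge\kappa^{-3}$, the result is within $e^{CR^2}\zeta_1$ of $\vartheta$.

*Step 4: diagonal terms.* The functions $\vartheta''$ and $F_j''=q_j'$ are $C$-Lipschitz. Finite differences therefore show that $\vartheta',\vartheta'',q_j,q_j'$ are learnable. Since $\vartheta'\ge\kappa^{-2}$ and $q_j\ge ce^{-CR^2}$ on $[-R,R]$, the function
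$$\theta(1)\rho=-(q_j/\vartheta')'/q_j$$
is learnable too. By (7),
$$\langle g_j(1),g_j(s)\rangle=\theta(1)\rho(s)-\bar D(1,s)+\text{const}.$$
Together with Step 1, this gives every function $\langle g_j(1),g_i\rangle$ up to a constant. Take a union bound over the indices, and apply Lemma 3 with $\lambda(\phi)=\phi(1)-\phi(0)$. ∎

### B.5 Proof of Corollary 1

The first claim of (i) follows from $\hat d\le d+2\zeta$. If $h$ satisfies (1), it is an $L$-Lipschitz function of $O\Sigma^{-1/2}u(v)+z_0$. Any $L$-Lipschitz extension $F$ of that function to $\mathbb R^n$ satisfies $|F\circ\hat g-h|\le L\zeta$.

For (ii), take a coupling that is feasible for $\hat d$. Minkowski's inequality gives $\mathbb E\,d(V,V')^p\le(\delta+2\zeta)^p$. Follow this coupling with probability $(1+2\zeta/\delta)^{-p}$, and otherwise set $V'=V$. The new coupling is feasible for $d$, and its expected loss is smaller by at most $2p\zeta/\delta$. By symmetry, $|\hat{\mathcal R}_\delta-\mathcal R_\delta|\le2p\zeta/\delta$ for all laws and predictors. Thus $\hat h$ minimizes $\mathcal R_\delta(\mathbb P_N,\cdot)$ to within $4p\zeta/\delta$, which proves (ii). ∎

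### B.6 Proof of Theorem 4

We use the two-point bound. Suppose two sample laws have total variation distance at most $1/2$, and their values of $d(v,v')$ differ by $2\alpha$. Then every estimator errs by at least $\alpha$, with probability at least $1/4$, under one of them. In (i) and (iii), $A$ has no effect and is omitted.

**(i)** Let $X_1=U_1$, $X_2=f(X_1)+U_2$ and $\Sigma=I$. Let $b,\epsilon$ be as in B.2. Compare $f=0$ with $f(t)=c\epsilon\,\psi(t/b)$, where $\psi$ is smooth, supported in $[-1,1]$, and $\psi(0)=1$.

For small $c$, both models satisfy Assumption 1. The Kullback–Leibler divergence between the sample laws is $\frac N2\mathbb Ef(X_1)^2=O(c^2N\epsilon^2b)=O(c^2)$, so Pinsker's inequality gives total variation at most $1/2$. The distances between $(0,0)$ and $(1,1)$ are $\sqrt2$ and $\sqrt{1+(1+c\epsilon)^2}$. They differ by at least $c\epsilon/\sqrt2$.

**(ii)** First let $A$ be uniform on $\{-1,1\}$, let $U\sim\mathcal N(0,I)$, and set
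$$X_1=U_1,\qquad X_2=(AX_1+U_2)/\sqrt2.$$
The law is symmetric in the two features, so exchanging their roles gives a second model with the same law. The individuals $(1;1,1/\sqrt2)$ and $(-1;1,-1/\sqrt2)$ are twins in the first model and at distance $\sqrt2$ in the second.

Next let $A$, $U_1$ and $U_2$ be independent and uniform on $\{0,1\}$, $[0,1]\cup[2,3]$ and $[0,1]$. Let $f$ be smooth and equal to $0,2,6,4$ on $[0,1],[2,3],[4,5],[6,7]$, respectively. Set
$$X_1=4A+U_1,\qquad X_2=f(X_1)+U_2.$$
The law is again symmetric. The individuals $(0;0.5,0.5)$ and $(1;4.5,6.5)$ are twins in this model. In the exchanged model their distance is $2/\sqrt{13/12}>1$.

**(iii)** Let $G_1,G_2$ be independent Gamma variables with shape $k$ and scale $1$. Put
$$X_1=\sqrt k\log(G_1/k),\qquad X_2=\sqrt k\log(G_1/G_2).$$
This law has two ANM representations:
$$X_1=U_1,\quad X_2=X_1+U_2,\qquad\text{and}\qquad X_2=U_2',\quad X_1=f(X_2)+U_1'.$$
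Here
$$U_2=-\sqrt k\log\frac{G_2}k,\qquad U_1'=\sqrt k\log\frac{G_1+G_2}{2k},\qquad f(y)=\frac y2-\sqrt k\log\cosh\frac y{2\sqrt k}.$$
The noises $U_1',U_2'$ are independent because $G_1+G_2$ and $G_1/G_2$ are. For large $k$, $f\in\mathcal H(\beta,\kappa)$.

The negative log-densities $P$ of $U_1,U_2,U_1',U_2'$ are convex and minimized at $0$. Their second derivatives are, respectively,
$$e^{t/\sqrt k},\qquad e^{-t/\sqrt k},\qquad2e^{t/\sqrt k},\qquad\tfrac12\cosh^{-2}\big(t/(2\sqrt k)\big).$$
Let $\alpha=\frac12\log(1+\gamma)$. Outside $[-\alpha\sqrt k,\alpha\sqrt k]$, replace each $P$ by its second-order Taylor polynomial at the nearer endpoint, and renormalize. The new noises satisfy the conditions of (iii). By the Poincaré and Cramér–Rao inequalities, their variances lie in $[1/4,4]$.

Both before and after the change, convexity gives $P(t)-P(0)\ge c\alpha\sqrt k\,|t|$ outside this interval. Inside it, the old and new densities are proportional. Each noise law therefore changes by at most $C_\gamma e^{-c\alpha^2k}$ in total variation. With $k=C_\gamma\log N$ and $C_\gamma$ large, the sample laws of the two modified models are within $1/2$ of each other.

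The first model is linear, so its metric satisfies $d(0,e_2)=d(0,-e_2)$. The metric $d'$ of the second satisfies
$$d'(0,-e_2)^2-d'(0,e_2)^2=\frac{2\sqrt k\log\cosh(1/(2\sqrt k))}{\mathrm{Var}\,U_1'}\ge\frac c{\sqrt k}.$$
Both of these distances are bounded by a constant. So $|d-d'|\ge c/\sqrt k$ at one of the two pairs, and the two-point bound completes the proof. ∎
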